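# A Predictor Corrector Method below Exponent 5/2 for Max-Cut and Related Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semidefinite programs of order $n$ whose constraint matrices lie in the span of $N\ge n$ given rank-one matrices. The cost matrix is arbitrary, and the Max-Cut relaxation is a case with $N=n$. We give a randomized predictor corrector method which, from a strictly feasible pair with centrality measure $\kappa$, reduces the duality gap by a factor $\epsilon$ in an expected $O(N^{2.499}\log(2\kappa/\epsilon))$ exact arithmetic operations. The count uses the recent bounds for square and rectangular matrix multiplication. With the same bounds, the best exponent previously known for $N=O(n)$ is $2.75$. Our exponent is also below $5/2$, the cost of merely reading the slack matrix once in each of $\sqrt n$ iterations. The method takes long runs of corrector steps with one fixed linear system, and carries out each step by sampling, in fewer than $N^2$ operations.

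**Key words:** Semidefinite programming, Interior point methods, Predictor corrector method, Max-Cut, Arithmetic complexity.

**Abbreviated title:** Semidefinite programming below exponent 5/2

## 1 Introduction

Our subject is the arithmetic cost of solving, to high accuracy, the pair

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad S(y)=C-\textstyle\sum_iy_iA_i\succeq0.\tag{2}$$

The matrices are symmetric of order $n$, the $A_i$ are linearly independent, and $A\bullet B=\operatorname{tr}(A^TB)$. We assume that the constraints are given in the form

$$A_i=\textstyle\sum_{l=1}^NQ_{il}\,u_lu_l^T,\qquad U=[u_1,\dots,u_N],\qquad N\ge n.\tag{3}$$

Here $C$, $Q$ and $U$ may be dense. One can take $N=O(n)$ when the $A_i$ have total rank $O(n)$, or when together they involve $O(n)$ entries of $X$. The Max-Cut relaxation [8] has $N=n$.

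Path following methods halve the duality gap in $O(\sqrt n)$ iterations [19]. Under (3), the Schur complement matrix is formed from a Hadamard product, as in Helmberg, Rendl, Vanderbei and Wolkowicz [10]. For $N=O(n)$ a halving therefore costs $n^{\omega+1/2+o(1)}$ operations, where $\omega\le9/4$ is the exponent of matrix multiplication [20].

To our knowledge this bound has not been improved, even for Max-Cut. Low-rank updating, begun by Karmarkar [14], brings linear programming down to about the cost of one matrix product [5]. For dense semidefinite programs it has been developed by Jiang, Kathuria, Lee, Padmanabhan and Song [13] and by Huang, Jiang, Song, Tao and Zhang [11]. With $m=\Theta(n)$, Song and Zhang [23] recently obtained the exponent $3.25$ for dense constraints and $313/108$ for sparse ones. None of these bounds is below $n^{\omega+1/2}$. One difficulty is that a rank-one change of $S$ can change the Schur complement in full rank.

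Lin and Saigal [17] analyzed a modified corrector that reuses the matrix of an earlier step. They also proposed working through matrix-vector products, to avoid factoring the dense Schur complement. We take these two ideas further and prove the following (Theorem 16). Let $(X_0,y^0,S_0)$ be strictly feasible, and put

$$t_0=X_0\bullet S_0,\qquad\kappa=t_0\,(X_0^{-1}\bullet S_0^{-1}).$$

*Under (3), a feasible solution of (1) and (2) with $X\bullet S\le\epsilon t_0$ can be found in an expected $O(N^{2.499}\log(2\kappa/\epsilon))$ operations.*

Exact real arithmetic, comparisons, square roots, and uniform or Gaussian random numbers have unit cost. We make no claim about bit complexity or practical speed. The exponent is not optimized. Its significance is that no method which spends one dense matrix-vector product on each of $\sqrt N$ iterations can attain it.

The proof has three parts.

1. We replace the barrier, for long stages, by a simple model whose Hessian is the Schur complement matrix of [17]. The barrier is the matrix Lee–Sidford barrier of Song and Zhang [22], which extends [15]. The global inequalities that we need for it are proved here.
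2. We show that within a stage this Hessian changes slowly outside a subspace of small dimension. Low-rank updates can then follow it.
3. We show that the nonlinear part of the corrector equation is almost insensitive to sampling noise, even when the noise is much longer than the step. Many consecutive corrector steps can thus be taken for the price of one pass over the matrices.

Section 2 states the method and Section 3 collects basic lemmas. Section 4 bounds the number of stages. Section 5 analyzes the modified corrector that carries out a stage, and Section 6 counts the operations.

## 2 The Method

By adding zero vectors in (3) we may assume that $N$ exceeds any absolute constant. Note that $m\le N$. The symbol $\tilde O$ hides powers of $\log N$. "With high probability" means that the failure probability is at most $N^{-a}$, for a constant $a$ of our choice. We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The parameters are

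$$D=N^{1/300},\quad\Phi=D^{155},\quad p=\lceil\log_2N\rceil,\quad\theta=\frac1{100p},\quad\alpha=\frac14\sqrt{\frac\Phi N},\quad\beta=\frac\Phi{N\log^2N}.$$

We first append to $S(y)$ the scalar block $t_0+b^T(y-y^0)$. This raises $n$ and $N$ by one. Since $X_0\bullet S(y)=t_0-b^T(y-y^0)$ in the original problem, the new dual feasible set is compact, and on it

$$|b^T(y-y^0)|\le t_0,\qquad S_0^{-1}\bullet S(y)\le4\kappa.\tag{4}$$

A feasible primal point with diagonal blocks $X$ and $x$ gives the feasible point $X/(1+x)$ of (1), with no larger gap. From now on we work with the enlarged problem.

Define $\mathcal A(X)=(A_i\bullet X)_i=Q\operatorname{diag}(U^TXU)$, and

$$H(X,K)=\big(\operatorname{tr}(A_iXA_jK)\big)_{ij}=Q\big[(U^TXU)\circ(U^TKU)\big]Q^T,$$

$$\mathcal T_G(K)=\textstyle\sum_{ij}G_{ij}A_iKA_j=U\big[(Q^TGQ)\circ(U^TKU)\big]U^T.$$

On positive semidefinite matrices, both maps are monotone in each argument. With $K=S^{-1}$, let

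$$\Psi(G,S)=\tfrac1p\operatorname{tr}\big(K^{1/2}\mathcal T_G(K)K^{1/2}\big)^p-\log\det G,\qquad V(S)=\min_{G\succ0}\Psi(G,S)-\log\det S.$$

The function $\Psi$ is strictly convex and coercive in $G$, so the minimizer is unique.

The *frame* of $S$ is the system of coordinates, obtained by a congruence, in which $S=I$. A change of frame changes $V$ by a constant. In the frame of $S$, with $G$ the minimizer, put

$$\mathcal T=\mathcal T_G,\qquad\Sigma=\mathcal T(I),\qquad M=I+\Sigma^p+\mathcal T(\Sigma^{p-1}).$$

Stationarity in $G$ gives the first identity below, and the other statements follow from it:

$$G^{-1}=H(\Sigma^{p-1},I),\qquad\operatorname{tr}\Sigma^p=m,\qquad\Sigma\preceq2I,\qquad\operatorname{tr}M\le3N.\tag{5}$$

For $c\in\mathbb R^m$ define

$$f_c(y)=-c^Ty-\log\det S(y)+V(S(y)),\qquad e_c(y)=f_c(y)-\min f_c.$$

The method keeps the *excess* $e_c(y)$ at most $\Phi$.

**Step 0** Set $y=y^0$. In the frame of $S_0$, compute $\hat M\succeq0$ with $\|\hat M-M\|_F\le\frac12$, and set $c=\mathcal A(I+\hat M)$.

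**Step 1 Predictor Step:** In the first $\lceil\alpha^{-1}\log(20N\kappa)\rceil$ iterations, replace $c$ by $(1-\alpha)c$. In the next one, replace it by $b/(2t_0)$. Afterwards, replace it by $(1+\alpha)c$.

**Step 2 Corrector Step:** Perform the following *stage* $\lceil\log^3N\rceil$ times. In the frame of $S(y)$, compute $Z$ with

$$Z\succeq M+\beta\,\mathcal T(M),\qquad\operatorname{tr}(Z-M)\le7\beta N.\tag{6}$$

Find a point $\hat y$ at which the model

$$\psi(\cdot)=-c^T(\cdot)-\log\det S(\cdot)+Z\bullet S(\cdot)^{-1}$$

has Newton decrement at most $1/100$. Replace $y$ by $y+\theta(\hat y-y)$.

**Step 3** If the third rule of Step 1 has produced $c=\tau b$ with $\tau\ge N^2/(\epsilon t_0)$, stop. Otherwise return to Step 1.

The costly task is finding $\hat y$. Sections 5 and 6 are devoted to it.

## 3 Basic Results

We use the following result of the recent preprints [1, 25], which extend [20]. Put

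$$\omega(k)=2\ \ (k\le\tfrac12),\qquad\omega(k)=1+k+\tfrac1{4k}\ \ (\tfrac12\le k\le1),\qquad\omega(k)=\tfrac94\ \ (k\ge1).$$

For every $\zeta>0$, a matrix product with dimensions $N$, $N$ and $\min(N^k,N)$, in any order, costs $O(\mathrm{MM}(N^k))$ operations, where

$$\mathrm{MM}(N^k)=N^{\omega(k)+\zeta}.\tag{7}$$

We fix $\zeta=10^{-5}$. Inversion and Cholesky factorization of order $q=O(N)$ also cost $O(\mathrm{MM}(q))$.

Write $Z=JJ^T$ with $J$ square. At a point $y$, put $K=S(y)^{-1}$, $\Gamma=KJ$ and $X=K+2\Gamma\Gamma^T$. Then

$$\nabla\psi=\mathcal A(K+\Gamma\Gamma^T)-c,\qquad\nabla^2\psi=H(X,K).$$

Let $\|\cdot\|_y$ be the norm of this Hessian and $\|\cdot\|_y^*$ its dual. Distances and lengths are measured in these local norms. For a second point $y'$ put

$$B=S(y')-S(y),\qquad\Delta=K^{1/2}BK^{1/2},\qquad F=K^{1/2}B\Gamma,\qquad L=(I+\Delta)^{-1}.$$

Then $\|y'-y\|_y^2=\|\Delta\|_F^2+2\|F\|_F^2$. With $\varphi(d)=d-\log(1+d)$, direct calculation gives

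$$\psi(y')-\psi(y)-\nabla\psi(y)^T(y'-y)=\operatorname{tr}\varphi(\Delta)+\operatorname{tr}(F^TLF),\tag{8}$$

$$\operatorname{div}(y,y'):=(\nabla\psi(y')-\nabla\psi(y))^T(y'-y)=\operatorname{tr}(\Delta L\Delta)+\operatorname{tr}\big(F^T(L+L^2)F\big).\tag{9}$$

By (8), the third derivative in the direction $y'-y$ is at most $3\|y'-y\|_y^3$ in absolute value. So $\psi$ is self-concordant, and we may use the following standard facts [18, Section 5.1].

- Along a curve of length $\ell$, the Hessian changes by a factor at most $e^{3\ell}$.
- Near the minimizer of $\psi$ plus a linear function, the gap in value, the squared distance and the squared Newton decrement agree up to constant factors.
- Both $\|y'-y\|_y$ and $\|\nabla\psi(y')-\nabla\psi(y)\|_y^*$ are $O(1+\operatorname{div}(y,y'))$.

**Lemma 1** *Let $\operatorname{div}(y,y')\le t$, where $t\ge1$. Then $\|\Delta\|_F$, $\|F\|_F$, $\|L\|$ and $\|LF\|_F$ are $O(t)$, and the two Hessians agree up to a factor $O(t^2)$. If each point is moved a distance at most $1/10$, the divergence remains $O(t)$.*

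**Proof:** The third fact bounds $\Delta$ and $F$. By (9), $\|L\|\le t+2$ and $\|LF\|_F^2\le t$. In the frame of $S(y)$ we have $K'=L$ and $\Gamma'=\Gamma-LF$. Hence $K'\preceq O(t)K$ and $X'\preceq O(t)X$. This bounds one Hessian by the other, and the reverse bound follows by symmetry. For the last claim, expand the product that defines the divergence. Each new term is $O(t)$, by the third fact or by the comparison of the Hessians. ■

**Lemma 2** *Let $\mathcal P$ be a completely positive linear map, let $P=\mathcal P(I)$, and let $E$ be symmetric with $\|E\|\le1/p$. Then*

$$\tfrac1p\operatorname{tr}\mathcal P(I+E)^p\le\tfrac1p\operatorname{tr}P^p+P^{p-1}\bullet\mathcal P(E+pE^2).$$

**Proof:** Work on the range of $P$, and put $\hat E=P^{-1/2}\mathcal P(E)P^{-1/2}$, so that $\|\hat E\|\le1/p$. The Lieb–Thirring inequality [2, Chapter IX] gives $\operatorname{tr}\mathcal P(I+E)^p\le\operatorname{tr}(P^p(I+\hat E)^p)$. Next, $(I+\hat E)^p\preceq I+p\hat E+p^2\hat E^2$. Finally, Kadison's inequality [3, Chapter 2] gives $\hat E^2\preceq P^{-1/2}\mathcal P(E^2)P^{-1/2}$. ■

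**Lemma 3** *Let $M$ belong to the point $S=I$, and let $I+\Delta\succ0$. Then*

$$V(I+\Delta)-V(I)\ge-M\bullet\log(I+\Delta),\tag{10}$$

$$V(I+\theta\Delta)-V(I)\le\theta\,M\bullet\big((I+\Delta)^{-1}-I\big).\tag{11}$$

**Proof:** Change the basis $A_i$ so that the minimizer is $G=I$, and put $\mathbf A=[A_1,\dots,A_m]$. The trace in $\Psi(G',S')$ is then

$$\|K'^{1/2}\mathbf A(G'\otimes K')^{1/2}\|_{2p}^{2p},$$

in the Schatten norm. For $P,P'\succ0$ this norm satisfies [2, Section IX.5]

$$\|P^{1/2}EP'^{1/2}\|_{2p}^2\le\|PE\|_{2p}\,\|EP'\|_{2p}.\tag{12}$$

By (12), $t\mapsto\|P^t\mathbf AP'^t\|_{2p}$ is log-convex. So $t\mapsto\Psi(G'^t,S'^t)$ is convex. By stationarity in $G$, its derivative at $0$ is $-(M-I)\bullet\log S'$. Minimizing over $G'$ and adding $-\log\det S'$ gives (10).

For (11), let $S'=I+\theta\min(\Delta,2)$, with the minimum applied to eigenvalues, and let $E=K'^2-I$. Since $\Psi$ decreases in $S$, it suffices to bound $\Psi(I,S')$. By (12), its trace term is at most the mean of $\operatorname{tr}(\Sigma^{1/2}K'^2\Sigma^{1/2})^p$ and $\operatorname{tr}\mathcal T(K'^2)^p$. Two applications of Lemma 2 give

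$$\Psi(I,S')-\Psi(I,I)\le\tfrac12(M-I)\bullet(E+pE^2).$$

Let $d$ be an eigenvalue of $\Delta$, and $u=\min(d,2)$. The corresponding eigenvalue of $\frac12(E+pE^2)$ is at most $\theta(-u+u^2/4)$, which is at most $-\theta d/(1+d)$. Also $-\log(1+\theta d)\le-\theta d/(1+d)$. Adding the two bounds proves (11). ■

In particular, the gradient of $V$ at $I$ is $-M$. Also $f_c$ tends to infinity at the boundary, so it has an interior minimizer.

**Lemma 4** *The matrices $\hat M$ and $Z$ can be computed in $\tilde O(\mathrm{MM}(N))$ operations.*

**Proof:** We minimize $\Psi(\cdot,I)$ by a descent method; compare [6] for the diagonal case. Write $H_0=H(I,I)$. By (5), the minimizer satisfies $H_0^{-1}/m\preceq G^*\preceq2nH_0^{-1}$. Start at $H_0^{-1}/m$, where the gap in value is $\tilde O(N)$.

Use a basis in which the current $G$ is $I$. Let $P=H(\mathcal T_G(I)^{p-1},I)$ have eigenvalues $\lambda_i$. For $\|E\|\le1/p$, Lemma 2 shows that the move to $I+E$ changes $\Psi$ by at most

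$$(P-I)\bullet E+p\,(P+I)\bullet E^2.$$

The choice $E=(I-P)(I+P)^{-1}/(2p)$ therefore gains at least $\frac1{4p}\sum_i(\lambda_i-1)^2/(\lambda_i+1)$.

Suppose that $G^*\preceq\nu I$ in this basis, with $\nu=N^{O(1)}$. By convexity of the trace term and Hadamard's inequality, the gap is at most

$$\sum_i\max_{0<x\le\nu}\big(\lambda_i(1-x)+\log x\big)\le O(\log N)\sum_i\frac{(\lambda_i-1)^2}{\lambda_i+1}.$$

So a step removes a fraction $\Omega(1/\log^2N)$ of the gap.

To keep $\nu$ polynomial, add $N^{-a}H_0^{-1}$ to $G$ after each step, for a large constant $a$. Comparing $G$ with $2^{-1/p}G$ shows that the trace term stays $\tilde O(N)$. Hence the addition raises $\Psi$ by at most $N^{O(1)-a}$.

After $O(\log^3N)$ steps the gap is below any prescribed inverse polynomial. In a basis with $G^*=I$ the gap is at least $\operatorname{tr}\varphi(G-I)$. So $G$, $M$ and $\mathcal T(M)$ are obtained to inverse polynomial accuracy. Since $\operatorname{tr}\mathcal T(M)=\Sigma\bullet M\le6N$, adding $I/N$ to the computed $M+\beta\mathcal T(M)$ gives (6). ■

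## 4 Analysis and Convergence of the Method

### 4.1 Analysis of the Predictor Step

**Lemma 5** *After Step 0 the excess is at most $1$. If the excess is at most $\Phi/4$ before Step 1, it is at most $\Phi$ afterwards.*

**Proof:** In Step 0, (10) gives

$$f_c(y)-f_c(y^0)\ge(\hat M-M)\bullet\Delta+\operatorname{tr}\varphi(\Delta)\ge-1.$$

Next let $y^*$ minimize $f_c$. In its frame, $c=\mathcal A(I+M)$. For any feasible $y$, put $\Delta=S(y)-I$ and $e=e_c(y)$. By (10), $e\ge(I+M)\bullet\varphi(\Delta)$. Since $|d|\le2\varphi(d)+\sqrt{2\varphi(d)}$, the Cauchy–Schwarz inequality gives

$$\alpha|c^T(y-y^*)|=\alpha|(I+M)\bullet\Delta|\le\alpha\big(2e+\sqrt{8Ne}\big)\le e+4\alpha^2N.$$

Apply this at the current point and at the new minimizer. It shows that multiplying $c$ by $1\pm\alpha$ leaves an excess of at most $2e+\Phi/2$.

When $c$ is replaced by $b/(2t_0)$, both linear functions vary by at most $1$ on the feasible set, by (4). So the excess grows by at most $2$. ■

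### 4.2 Analysis of the Corrector Step

Consider a stage that starts at $y$, and work in the frame of $S(y)$. Let $\bar y$ minimize $\psi$, and put $\mu=\psi(y)-\psi(\bar y)$. Applying (8) with base point $y'$ gives

$$\|(K'-I)J\|_F^2\le\psi(y)-\psi(y')-\nabla\psi(y')^T(y-y').\tag{13}$$

**Lemma 6** *In every stage,*

$$\mu=\tilde O(\Phi),\qquad Z\bullet\bar K=O(N),\qquad\operatorname{div}(y,\bar y)\le N^3.$$

*After Step 2 the excess is at most $\Phi/4$.*

**Proof:** Let $s_c(y')$ be the amount by which $c^Ty'$ falls short of its maximum over the feasible set. We show by induction that each stage starts with $e=e_c(y)\le\Phi$ and with

$$S(y)^{-1}\bullet S(y')\le O(\log N)\,(N+s_c(y'))\quad\text{for all feasible }y'.\tag{14}$$

This holds after Step 0, because $c=\mathcal A(I+\hat M)$. One predictor step changes $N+s_c$ by a factor at most $2$.

By (11), (6) and the convexity of $-\log\det$, every feasible $y'$ satisfies

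$$f_c(y+\theta(y'-y))-f_c(y)\le\theta\big(\psi(y')-\psi(y)+7\beta N\big).\tag{15}$$

Hence $\mu\le e/\theta+7\beta N=\tilde O(\Phi)$.

Put $\bar P=\bar K+\bar KZ\bar K$, so that $\mathcal A(\bar P)=c$. By (13), $\|(\bar K-I)J\|_F^2\le\mu$. It follows that $Z\bullet\bar K$, $\operatorname{tr}\bar P$ and $\bar P\bullet\bar S$ are $O(N)$. Thus

$$0\le\bar K\bullet S(y')\le\bar P\bullet S(y')=O(N)+c^T(\bar y-y').\tag{16}$$

The next iterate has slack at least $\theta\bar S/2$, so (16) restores (14). It also shows that $s_c(\bar y)=O(N)$. In the same way $s_c(y^*)\le4N$. By (14), both $\bar S$ and $S^*$ have trace $\tilde O(N)$. Therefore

$$\operatorname{div}(y,\bar y)=(I+Z-\bar P)\bullet(\bar S-I)\le(I+Z)\bullet\bar S+\operatorname{tr}\bar P\le N^3.$$

It remains to prove progress. Put $\theta'=1/(2+2\log N)$. For $0<1+d\le N^2$ we have

$$(1+\theta'd)^{-1}-1\le-\theta'\log(1+d).$$

Indeed, with $x=\log(1+d)$ this says that $\theta'\le1/x-1/(e^x-1)$. The right side is at least $1/2$ for $x<0$, and at least $1/(2+x)$ for $x>0$.

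The slack at $y+\theta'(y^*-y)$ is at least $I/2$. So the scalar inequality, (6) and (10) give

$$-\mu\le\psi(y+\theta'(y^*-y))-\psi(y)\le-\theta'e+7\beta N.$$

Now use (15) at $\hat y$, where $\psi(\hat y)\le\psi(\bar y)+1$. The new excess is at most

$$(1-\theta\theta')e+\theta(14\beta N+1).$$

The fixed point of this recursion is $O(\Phi/\log N)$, and $\theta\theta'=\Omega(1/\log^2N)$. This completes the induction and proves the last claim. ■

### 4.3 The Number of Stages

**Theorem 7** *The method stops after $\tilde O(\sqrt{N/\Phi}\,\log(2\kappa/\epsilon))$ stages. With $O(\mathrm{MM}(N))$ further operations it gives a feasible solution whose gap is at most $\epsilon t_0$.*

**Proof:** The count follows from the choice of $\alpha$. Work in the frame of the last $\hat y$, and put $P=I+\Gamma\Gamma^T$. By Lemma 6, $\operatorname{tr}P=O(N)$. Solve $H(P,I)d=\nabla\psi(\hat y)$, put $B=\sum_id_iA_i$, and take the primal matrix

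$$\tau^{-1}\big(P-\tfrac12(PB+BP)\big).$$

It satisfies the equality constraints. Since $2H(P,I)\succeq\nabla^2\psi$, we have $\|P^{1/2}B\|_F\le1/50$. As $P\succeq I$, the primal matrix lies between $P/(2\tau)$ and $2P/\tau$. So it is feasible, and the gap is $O(N/\tau)\le\epsilon t_0$. ■

## 5 The Modified Corrector Step

We now fix one stage and use the frame of its starting point. The symbols $\mathcal T$, $\Sigma$ and $M$ refer to that point, and $g$ is the gradient of $\psi$ there. We may assume that $g\ne0$. The equation

$$\nabla\psi(y(r))=rg,\qquad0\le r\le1,$$

defines a path from the starting point $y(1)$ to $\bar y=y(0)$. A point is *near the path* if it is within distance $1/10$ of some $y(r)$.

**Lemma 8** *Near the path, $\|(K-I)J\|_F^2=\tilde O(\Phi)$, and the divergence from $y(1)$ is $O(N^3)$. An arc of the path whose ends have divergence $t$ has length at most $\sqrt t$. There are at most $\tilde O(\sqrt{\Phi/D})$ non-overlapping arcs with $t\ge D/2$.*

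**Proof:** Put $a(r)=g^T(y(1)-y(r))$. The squared speed of the path is $-a'(r)$, and

$$\operatorname{div}(y(r),y(r'))=|r-r'|\,|a(r)-a(r')|.$$

The bound on length is now the Cauchy–Schwarz inequality. The bound on divergence follows from $a(0)\le N^3$ and Lemma 1.

On the path, the right side of (13) is at most $\mu$, since $a\ge0$. As $Z\succeq I$, this also gives $\|K\|=\tilde O(\sqrt\Phi)$. A move of length $1/10$ changes $KJ$ by $-K^{1/2}LF$, whose Frobenius norm is $O(\|K\|^{1/2})$. This proves the first claim.

Finally, $\int_0^1(r+N^{-3})|a'|\,dr\le\mu+1$. Divide $[0,1]$ into $O(\log N)$ ranges, on each of which $r+N^{-3}$ varies by a factor at most $2$. Within one range, the variation of $r$ times the variation of $a$ is at most $\mu+1$. So the arcs inside it have $\sum\sqrt t\le\sqrt{\mu+1}$. Only $O(\log N)$ arcs meet two ranges. ■

The next lemma is the reason for the choice (6). Regard the Hessian at a point as the form $\mathcal H(B)=\operatorname{tr}(XBKB)$ on $\mathcal L=\operatorname{span}\{A_i\}$. Put

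$$\hat B=K^{1/2}BK^{1/2},\qquad W=I+2K^{1/2}ZK^{1/2},$$

so that $\mathcal H(B)=\|\hat BW^{1/2}\|_F^2$. For a subspace of $\mathcal L$ with $\mathcal H$-orthonormal basis $B_i$, define

$$T_1=\textstyle\sum_i\hat B_i^2,\qquad T_2=\sum_i\hat B_iW\hat B_i.$$

Finally let $\mathcal H_0(B)=\operatorname{tr}(\Sigma^{p-1}B^2)$.

**Lemma 9** *The following hold at every point near the path.*

1. *$\mathcal H\ge\mathcal H_0/4$ on a subspace of codimension $\tilde O(\Phi)$.*
2. *For any subspace on which $\mathcal H\ge\mathcal H_0/8$, we have $T_1\preceq\tilde O(N/\Phi)I$ and $T_2\preceq\tilde O(N/\Phi)W$.*
3. *For the whole of $\mathcal L$, we have $\|T_1\|\le D^{156}$ and $\|T_2\|\le D^{190}$.*

**Proof:** By (5), an $\mathcal H_0$-orthonormal basis $E_i$ of $\mathcal L$ satisfies $\mathcal T(P)=\sum_iE_iPE_i$. Put $\Omega=\Sigma^{(p-1)/2}$, so that $\Omega^2\preceq Z$. Let $\Pi$ project on the eigenvectors of $K$ with eigenvalue below $1/2$. Then

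$$\mathcal H(B)^{1/2}\ge\|(I-\Pi)BK\Omega\|_F\ge\mathcal H_0(B)^{1/2}-\|\Pi B\Omega\|_F-\|B(K-I)\Omega\|_F.$$

The squares of the last two terms are quadratic forms in $B$. Their traces relative to $\mathcal H_0$ are

$$\Pi\bullet\mathcal T(\Sigma^{p-1})\le\Pi\bullet Z\qquad\text{and}\qquad\|\Sigma^{1/2}(K-I)\Omega\|_F^2.$$

Both are $\tilde O(\Phi)$, by Lemma 8. So both forms are at most $\mathcal H_0/16$ on a subspace of codimension $\tilde O(\Phi)$. This proves part 1.

Now take a subspace as in part 2. Suppose that $0\preceq P\preceq X$, that $P_0\succ0$, and that $P-P_0$ has at most $q$ positive eigenvalues. We claim that

$$\textstyle\sum_iK^{1/2}B_iPB_iK^{1/2}\preceq qI+8K^{1/2}\mathcal T(P_0)K^{1/2}.\tag{17}$$

Simultaneous diagonalization gives $P=P_1+P_2$, with $0\preceq P_1\preceq P_0$, $0\preceq P_2\preceq X$ and $\operatorname{rank}P_2\le q$. Since $\mathcal H\ge\mathcal H_0/8$, we have $\sum_iB_iP_1B_i\preceq8\mathcal T(P_0)$. For a unit vector $v$, the form $|P_2^{1/2}BK^{1/2}v|^2$ has rank at most $q$ and is at most $\mathcal H(B)$. Its trace relative to $\mathcal H$ is therefore at most $q$. This proves (17).

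The left side of (17) is $T_1$ for $P=K$, and $T_2$ for $P=X$. By Lemma 8, $\|K-I\|_F^2=\tilde O(\Phi)$. Also

$$X\preceq6Z+5(K-I)Z(K-I).$$

So $X$ is at most $6M$ plus a positive semidefinite matrix of trace $\tilde O(\Phi)$. Using $\mathcal T(I)\preceq2I$ and $\mathcal T(M)\preceq Z/\beta$, we obtain three bounds.

| $P$ | $P_0$ | $q$ | conclusion |
|---|---|---|---|
| $K$ | $\Phi^{1/6}I$ | $\tilde O(\Phi^{2/3})$ | $T_1\preceq\tilde O(\Phi^{2/3})I$ |
| $X$ | $6M+\Phi^{1/2}I$ | $\tilde O(\Phi^{1/2})$ | $T_2\preceq\tilde O(\beta^{-1}+\Phi^{1/2})W$ |
| $X$ | $N^{1/2}\Phi^{-1/4}I$ | $O(N^{1/2}\Phi^{1/4})$ | $T_2\preceq\tilde O(N^{1/2}\Phi^{1/4})I$ |

The first two rows give part 2. For part 3, extend a basis of the subspace of part 1 to a basis of $\mathcal L$. Each of the $\tilde O(\Phi)$ new elements adds a matrix of trace at most $1$ to $T_1$ and to $T_2$. Now use the first and third rows. ■

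For $P,P'\succ0$, let $d_2(P,P')$ be the Euclidean norm of the vector of logarithms of the eigenvalues of $P^{-1}P'$. It is at most $\int\|P^{-1/2}\dot PP^{-1/2}\|_F$ along any curve from $P$ to $P'$ [3, Chapter 6].

**Lemma 10** *Let $y$ and $y'$ be joined by a curve near the path of length at most $\ell$, where $\ell\ge1$. Then all but*

$$\tilde O\big(\ell\Phi+\ell^2N/(\Phi\delta^2)\big)$$

*eigenvalues of $\nabla^2\psi(y)^{-1}\nabla^2\psi(y')$ lie in $[e^{-\delta},e^\delta]$.*

**Proof:** Cut the curve into $O(\ell)$ pieces on which $\mathcal H$ varies by a factor at most $2$. Intersect the subspaces that Lemma 9 gives at one point of each piece. The result is a fixed subspace of codimension $\tilde O(\ell\Phi)$, on which $\mathcal H\ge\mathcal H_0/8$ along the whole curve.

Let $\Delta=K^{1/2}\dot SK^{1/2}$ be the velocity, normalized by $\operatorname{tr}(W\Delta^2)=1$. Differentiation gives

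$$-\dot{\mathcal H}(B_i,B_j)=\operatorname{tr}(W\Delta\hat B_i\hat B_j)+\operatorname{tr}(W\Delta\hat B_j\hat B_i)+\operatorname{tr}\big((W-I)\hat B_i\Delta\hat B_j\big).$$

The matrices $\hat B_jW^{1/2}$ are orthonormal. By Bessel's inequality, this array has Frobenius norm at most

$$2\big(T_1\bullet\Delta W\Delta\big)^{1/2}+\big(T_2\bullet\Delta^2\big)^{1/2}=\tilde O(\sqrt{N/\Phi}).$$

So the two restricted forms are at $d_2$-distance $\tilde O(\ell\sqrt{N/\Phi})$. The lemma follows by interlacing. ■

We follow the path in *rounds*. Round $k$ starts at a point $y_k$ within distance $(\log N)^{-1/2}$ of $y(r_k)$, where $r_0=1$ and $y_0=y(1)$. It is given a matrix $Y$ and a vector $\tilde g$ with

$$\|Y^T\nabla^2\psi(y_k)Y-I\|=O\Big(\frac1{D^2\log N}\Big),\qquad|Y^T(\tilde g-\nabla\psi(y_k))|=O\Big(\frac1{D\log N}\Big).\tag{18}$$

Write $y=y_k+Yh$. The matrices $\Delta$ and $F$ of (8), based at $y_k$, are linear functions of $h$. These linear maps have norm $O(1)$, and we denote their adjoints by $\Delta^*$ and $F^*$. Differentiating (8) gives

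$$Y^T\nabla\psi(y)=Y^T\nabla\psi(y_k)+Y^T\nabla^2\psi(y_k)Yh+\mathcal N(h),$$

$$\mathcal N(h)=-\Delta^*\big(\Delta L\Delta+LFF^TL\big)+2F^*\big((L-I)F\big).\tag{19}$$

As in the modified corrector of [17], all steps of a round use the same matrix.

**Step 2′ One Round:** Set $h=0$, $r=r_k$ and $\vartheta=1/(D^2\log N)$. Repeat the following $\lceil D^2\log^2N\rceil$ times.

1. Lower $r$ by $1/(D\,|Y^Tg|\log N)$, but not below $0$.
2. Take $\lceil D^4\log^3N\rceil$ steps
$$h\leftarrow(1-\vartheta)h-\vartheta\big(Y^T(\tilde g-rg)+\tilde{\mathcal N}\big),\tag{20}$$
where $\tilde{\mathcal N}$ is an estimate of $\mathcal N(h)$.
3. Record the pair $(r,\,y_k+Yh)$.

At the end, let $(r_{k+1},y_{k+1})$ be the first recorded pair $(r,y)$ with $r=0$ or $(r_k-r)g^T(y_k-y)\ge D$.

Call $h$ *regular* if $y_k+Yh$ is within distance $1/10$ of some $y(r)$ with $\operatorname{div}(y(r_k),y(r))\le2D$. For regular $h$, Lemma 1 applies with $t=O(D)$.

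**Lemma 11** *Suppose that $|\tilde{\mathcal N}-\mathcal N(h)|=O(1/(D\log N))$ as long as all iterates have been regular. Then $y_{k+1}$ is within distance $O(1/\log N)$ of $y(r_{k+1})$. The divergence between $y(r_k)$ and $y(r_{k+1})$ is at most $2D$, and it is at least $D/2$ unless $r_{k+1}=0$.*

**Proof:** Write $t(r)=\operatorname{div}(y(r_k),y(r))$, and consider the part of the round in which $t(r)\le2D$. At regular points $|h|=O(D)$, and the Hessian in the variable $h$ lies between $\Omega(D^{-2})I$ and $O(D^2)I$. Also, $(r_k-r)g$ has dual norm $O(D)$ at both $y(r_k)$ and $y(r)$. Hence one reduction of $r$ moves $y(r)$ by $O(1/\log N)$, and changes $t(r)$ by $O(D/\log N)$. The number of reductions is enough to reach $r=0$ or $t(r)\ge3D/2$.

Fix $r$. Let $\chi(h)$ be the gap in value of $\psi(y)-rg^Ty$. By (18), step (20) is a gradient step on $\chi$ with an error $\xi$ of norm $O(1/(D\log N))$. While $\chi=o(1)$, the step has local length $o(1)$, and so

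$$\chi(h_{\rm new})\le\chi-\tfrac\vartheta2|\nabla\chi|^2+\tfrac\vartheta2|\xi|^2\le\big(1-\Omega(\vartheta D^{-2})\big)\chi+\tfrac\vartheta2|\xi|^2.$$

By induction $\chi$ stays $o(1)$, and the iterates stay regular. At each recorded point, $\chi=O(1/\log^2N)$. The quantity tested at the end of the round thus equals $t(r)+o(D)$. So the first pair to pass the test has the stated properties. Later iterates are not used. ■

By Lemmas 8 and 11, a stage reaches $r=0$ in $\tilde O(\sqrt{\Phi/D})$ rounds, and its last point is an acceptable $\hat y$. Moreover, for $j<k$ the points $y_j$ and $y_k$ are joined by a curve near the path of length $O((k-j)\sqrt D)$.

## 6 Implementation of the Method

### 6.1 Updating the Linear Systems

We use a binary update schedule as in [16], subspace iteration [9], and the block BFGS formula [21]. If $2^i$ is the largest power of two dividing $k\ge1$, we call $i$ the *level* of $k$, and $k'=k-2^i$ its *parent*.

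**Lemma 12** *Let $M_0,M_1,\dots$ be at most $N$ positive definite matrices of order $O(N)$, revealed one at a time, any two of which agree up to a factor $N^{O(1)}$. Let $1/N\le\delta\le1/D$. Suppose that:*

1. *for $k$ of level $i$, at most $q_i$ eigenvalues of $M_{k'}^{-1}M_k$ lie outside $[e^{-\delta},e^\delta]$;*
2. *some symmetric $\tilde M_k$, within a factor $e^\delta$ of $M_k$, can be applied to $q$ vectors in $\tilde O(\mathrm{MM}(q))$ operations.*

*Then we can compute $P_k$ and $R_k$ with $R_k^TP_kR_k=I$ such that, with high probability, $P_k$ is within a factor $e^{O(\delta\log N)}$ of $M_k$. Step $0$ costs $\tilde O(\mathrm{MM}(N))$. A step of level $i$ costs $\tilde O(\mathrm{MM}(q_i))$, and changes the parent's matrices by factored terms of rank $O(q_i)$.*

**Proof:** If $k=0$, or if $q_i$ is at least the order, form and factor $\tilde M_k$. Otherwise, let $a$ be $2\delta$ plus the parent's bound on the logarithmic error. Use the coordinates in which $P_{k'}=R_{k'}=I$, and write $\tilde M_k=I+E$. At most $q_i$ eigenvalues of $I+E$ lie outside $[e^{-a},e^a]$.

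Put $\mathcal E=E^2+(a^2/\log N)I$ and $j=\lceil\log^2N\rceil$. Let $\Omega$ be a fresh Gaussian matrix with $q_i$ columns. In an eigenbasis of $\mathcal E$, split $\Omega$ into the square block $\Omega_1$ of the $q_i$ largest eigenvalues and the rest, $\Omega_2$. With high probability, $\|\Omega_1^{-1}\|\,\|\Omega_2\|\le N^{O(1)}$.

Let $x$ be a unit vector orthogonal to the range of $\mathcal E^j\Omega$. Then $\Omega^T\mathcal E^jx=0$, so

$$|\mathcal E^jx|\le N^{O(1)}\lambda_{q_i+1}(\mathcal E)^j\le\bar a^{2j},\qquad\text{where }\bar a=(1+O(1/\log N))\,a.$$

By Jensen's inequality, $|Ex|\le\bar a$. The component of $x$ on the eigenvalues of $E$ outside $[-\frac12,\frac12]$ has norm at most $(2\bar a)^{2j}$. Since $\|(I+E)^{-1}\|\le N^{O(1)}$, it follows that

$$|x^T(I+E)^{-1}x-1|\le\bar a+3\bar a^2.\tag{21}$$

Partition $\tilde M_k$ according to the range of $\mathcal E^j\Omega$ and its complement. Let its first block column consist of $A=\Lambda\Lambda^T$ and $B$. Set

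$$P_k=\begin{bmatrix}A&B^T\\B&I+BA^{-1}B^T\end{bmatrix},\qquad R_k=\begin{bmatrix}\Lambda^{-T}&-A^{-1}B^T\\0&I\end{bmatrix}.$$

These are updates of rank $O(q_i)$, and forming them needs only an orthonormal basis of the range. The eigenvalues of $P_k^{-1}\tilde M_k$ are $1$ and those of the Schur complement of $A$ in $\tilde M_k$. The inverse of this Schur complement is the compression bounded in (21). So the new logarithmic error is at most $(1+O(1/\log N))a+\delta$. Every index has $O(\log N)$ ancestors, which gives the result. ■

Put $\delta=(D\log N)^{-2}$ and $\eta=\delta\sqrt{\Phi/N}$. Define

$$q(\ell)=\ell\Phi+\ell^2D^4N/\Phi.$$

**Lemma 13** *With high probability, at the start of round $k$ we can provide $Y$ and $\tilde g$ satisfying (18), and square matrices $R$ and $\tilde\Gamma$ with*

$$\|R^TSR-I\|=\tilde O(\eta),\qquad\|S^{1/2}(\tilde\Gamma-\Gamma)\|=\tilde O(\eta)\qquad\text{at }y_k.\tag{22}$$

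*The products $R^TU$, $\tilde\Gamma^TU$ and $Y^TQ$ are provided explicitly. The cost is $\tilde O(\mathrm{MM}(N))$ for $k=0$, and $\tilde O(\mathrm{MM}(q(2^i\sqrt D)))$ at level $i$.*

**Proof:** We apply Lemma 12 three times. Lemmas 1 and 8 give the required polynomial bounds. Let $\ell=2^i\sqrt D$.

First take the slack $S$, with tolerance $\eta$. Its $d_2$-speed is at most the speed of $y$, so $q_i=O(\ell^2/\eta^2)=\tilde O(q(\ell))$. This gives $R$. With $\tilde K=RR^T$, the series $K=\sum_j(I-\tilde KS)^j\tilde K$ lets us apply $K$, and hence $\Gamma$, to any inverse polynomial accuracy.

Second, again with tolerance $\eta$, take

$$\mathbf S=\begin{bmatrix}I&0\\\Gamma^T&I\end{bmatrix}\begin{bmatrix}S&0\\0&I\end{bmatrix}\begin{bmatrix}I&\Gamma\\0&I\end{bmatrix}.$$

Since $\dot\Gamma=-K\dot S\Gamma$, its squared $d_2$-speed is $\|\Delta\|_F^2+2\|F\|_F^2$. So the same $q_i$ serves. From the blocks of the approximation $P$, define $\tilde\Gamma=P_{11}^{-1}P_{12}$. If $E$ is the relative error in the displayed factorization, then $S^{1/2}(\tilde\Gamma-\Gamma)=(I+E_{11})^{-1}E_{12}$. This proves (22).

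A factored change of rank $q$ passes through a sum, product or inverse as a factored change of rank $O(q)$, at cost $O(\mathrm{MM}(q))$. So we can maintain the stated products. We can also maintain $U^T\tilde KU$ and $U^T\tilde XU$, where $\tilde X=\tilde K+2\tilde\Gamma\tilde\Gamma^T$. By (22), $H(\tilde X,\tilde K)$ is within a factor $1+\tilde O(\eta)$ of $\nabla^2\psi(y_k)$. Its Hadamard product costs $O(N^2)$.

Third, take the Hessian, with tolerance $\delta$. By Lemma 10, $q_i=\tilde O(q(\ell))$. This gives $Y$.

For the gradient we use Hutchinson's estimator [12]. We have

$$\nabla\psi(y_k)=\mathcal A(\tilde K+\tilde\Gamma\tilde\Gamma^T)-c+\mathcal A(E),\qquad E=K-\tilde K+(\Gamma+\tilde\Gamma)(\Gamma-\tilde\Gamma)^T.$$

Only the last term is unknown. For a standard Gaussian vector $z$, it is the mean of $\mathcal A(ER^{-T}zz^TR^T)$. Here $R^{-T}=\tilde K^{-1}R$ is available. In the frame of $S(y_k)$, with $B_i$ an $\mathcal H$-orthonormal basis, the variance in the dual norm is

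$$O\Big(\sum_i\|B_iE\|_F^2\Big)=\tilde O(\eta^2N).$$

Average $\lceil\Phi\rceil$ samples, at cost $\tilde O(\mathrm{MM}(\Phi))$. The root mean square error is $\tilde O(D^{-2})$. The error is a quadratic polynomial in Gaussian variables, so the same bound holds with high probability. ■

### 6.2 Corrector Steps by Sampling

A round has $\tilde O(D^6)$ steps (20). We now perform all of them in $\tilde O(\mathrm{MM}(\sqrt N))$ operations, which is essentially $N^2$.

Call a vector *implicit* if it is given as $R^TUa$, $\tilde\Gamma^TUa$ or $Y^T[Q,g,\tilde g]a$, with known coefficients $a$. One coordinate of such a vector costs $O(N)$. We read these vectors by length-squared sampling [7]. The rejection step that makes this safe under adaptive queries is taken from [4, 23].

Let $\mathcal P$ be a linear map from vectors to matrices of order $N^{O(1)}$, and let $P_j=\mathcal P(e_j)$. Put

$$\|\mathcal P\|=\max_{|x|=1}\|\mathcal P(x)\|,\qquad\sigma(\mathcal P)^2=\max\Big(\big\|\textstyle\sum_jP_jP_j^T\big\|,\ \big\|\sum_jP_j^TP_j\big\|\Big).$$

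For a vector-valued map, $\sigma$ is the Frobenius norm. For a matrix $A$ we have $\sigma(\mathcal P\circ A)\le\|A\|\,\sigma(\mathcal P)$.

**Lemma 14** *After $\tilde O(N^2)$ operations of preparation, polynomially many adaptive queries of the following kind can be answered, with high probability. Given an implicit $x$, a bound $\nu\ge|x|$ and a size $s\le N$, we return in $\tilde O(Ns)$ operations an unbiased estimate $\tilde x$ with $O(s)$ nonzero entries. For every $\mathcal P$ fixed before the query, with high probability*

$$\|\mathcal P(\tilde x-x)\|\le\tilde O(\nu)\Big(\frac{\sigma(\mathcal P)}{\sqrt s}+\frac{\|\mathcal P\|\sqrt N}s\Big).\tag{23}$$

*In particular, $|\tilde x|=\tilde O(\nu\sqrt{N/s})$.*

**Proof:** Place the coordinates at the leaves of a balanced binary tree. At each node, store $\tilde O(1)$ Gaussian combinations of the matrix rows below it. For a fixed $x$, these estimate the squared norm below every node within a factor $1\pm1/(100\log N)$, with high probability.

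Descend the tree with probabilities proportional to these estimates. This costs $\tilde O(N)$, and reaches leaf $j$ with a known probability that is at least $x_j^2/(2\nu^2)$. Compute $x_j$, and reject so that $j$ is accepted with probability exactly $x_j^2/(2\nu^2)$. Mixing with uniform sampling, we draw $j$ with probability

$$\pi_j=\frac{x_j^2}{4\nu^2}+\frac1{2N},$$

and otherwise draw nothing.

While the estimates are accurate, this law does not depend on the stored combinations. Couple the computation with one that draws from the law directly. The queries of the latter are independent of the combinations, so a union bound shows that the two agree with high probability.

Let $\tilde x$ be the mean of $\lceil s\rceil$ draws of $x_je_j/\pi_j$, where an empty draw counts as zero. One draw has second moment at most $4\nu^2I$ and norm at most $\nu\sqrt{2N}$. So (23) is the matrix Bernstein inequality [24]. ■

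We call $\tilde x$ a *sample of size $s$* of $x$.

**Lemma 15** *Given the data of Lemma 13, a round can be performed in $\tilde O(\mathrm{MM}(\sqrt N))$ operations so that, with high probability, the hypothesis of Lemma 11 holds.*

**Proof:** Recall that $N=D^{300}$. All estimates below hold with high probability while the iterates are regular. The algorithm uses the stated norm bounds as the values of $\nu$. Its cost does not depend on whether they hold.

Redefine $\Delta(h)=R^TBR$ and $F(h)=R^TB\tilde\Gamma$. By (22), up to an orthogonal change of basis, this changes the two maps by $\tilde O(\eta)$. By Lemma 1, it changes (19) by $\tilde O(\eta D^6)$, which is negligible. Lemmas 1 and 9 give

$$\|\Delta\|_F,\ \|F\|_F,\ \|L\|,\ \|(L-I)F\|_F=O(D),\tag{24}$$

$$\big\|\textstyle\sum_j\Delta(e_j)^2\big\|=O(D^{156}),\qquad\big\|\sum_jF(e_j)F(e_j)^T\big\|=O(D^{190}).\tag{25}$$

We use (3) as follows. If $h$ has $s$ nonzero entries, then $B=-U\operatorname{Diag}(Q^TYh)U^T$, and the diagonal costs $O(Ns)$. The product of $\Delta(h)$, $F(h)$ or $F(h)^T$ with a vector having $s'$ nonzero entries is then an implicit vector, found in $O(Ns')$ operations. For sparse $v$ and $w$, the same is true of

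$$F^*(vw^T)=-Y^TQ\big[(U^TRv)\circ(U^T\tilde\Gamma w)\big],$$

and likewise of $\Delta^*(vw^T)$. We shall also use $\tilde O(D^{84})\le\sqrt N$ Gaussian vectors $z$. We multiply all of them by $U^TR$ and $U^T\tilde\Gamma$ in advance. A product with one of them then costs $O(N)$.

The iterate is kept in the form

$$h=h_0+\textstyle\sum_tc_tF^*(v_tw_t^T),\qquad\sum_t|c_t|\le2,\quad|v_t|=\tilde O(D^3),\quad|w_t|=\tilde O(D),\tag{26}$$

with $h_0$, $v_t$ and $w_t$ implicit. Each step will add $\tilde O(D^{10})$ terms, so there are $\tilde O(D^{16})$ in all. One step has four parts.

*(a) Sampling the iterate.* Replace every $v_t$ and $w_t$ by a fresh sample of size $N/D^{22}$. This turns (26) into an implicit vector $h'$. The error in one term is

$$F^*\big((\tilde v-v)w^T\big)+F^*\big(\tilde v(\tilde w-w)^T\big),\qquad\text{where }|\tilde v|=\tilde O(D^{14}).$$

The first part has norm $\tilde O(D^{15})$. By (25), the map $x\mapsto F^*(\tilde vx^T)$ has $\sigma=O(D^{95}|\tilde v|)$. So (23) bounds the second part by $1$. Hence $|h'|=\tilde O(D^{15})$.

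Let $\tilde h$ be a sample of size $N/D^6$ of $h'$. Apply (23) to the three sources of error in turn. For every $\mathcal P$ fixed in advance, this gives

$$|\tilde h|=\tilde O(D^{18}),\qquad\|\mathcal P(\tilde h-h)\|=\tilde O\big(D^{-124}\sigma(\mathcal P)+D^{-113}\|\mathcal P\|\big).\tag{27}$$

Produce two independent copies $\tilde h_1$ and $\tilde h_2$. Put

$$\tilde\Delta=\Delta(\tilde h_1),\qquad\tilde L=(I+\tilde\Delta)^{-1},\qquad F_1=F(\tilde h_1),\qquad F_2=F(\tilde h_2).$$

The matrices $\tilde\Delta$, $F_1$ and $F_2$ have Frobenius norm $\tilde O(D^{18})$.

*(b) The noise hardly affects (19).* By (25) and (27), $\|\tilde\Delta-\Delta\|=\tilde O(D^{-46})$. Hence $\|\tilde L-L\|=\tilde O(D^{-44})$, and

$$\|\tilde\Delta\tilde L\tilde\Delta-\Delta L\Delta\|_F=\tilde O(D^{-25}),\qquad\|\tilde LF_1F_2^T\tilde L-LF_1F_2^TL\|_F=\tilde O(D^{-7}).$$

Condition on $\tilde h_2$. The map $x\mapsto\Delta^*(LF(x)F_2^TL)$ has norm $\tilde O(D^{20})$, and

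$$\sigma^2=O\Big(\sum_j\|L\Delta(e_j)LF_2\|_F^2\Big)=\tilde O(D^{196}).$$

By (27), replacing $F_1$ by $F$ in $\Delta^*(LF_1F_2^TL)$ makes an error $\tilde O(D^{-26})$. The same argument then replaces $F_2$ by $F$.

Finally, regard $x\mapsto(L-I)F(x)$ as vector-valued. Its norm is $O(D)$, and $\sigma=O(D^{95}\|L-I\|_F)=O(D^{97})$. Therefore $E=(\tilde L-I)F_1$ satisfies

$$\|E-(L-I)F\|_F=\tilde O(D^{-26}),\qquad\|E\|_F=O(D).$$

To write $E$ with vectors as short as (26) requires, we filter out the small eigenvalues. Put $\xi=1/(D^2\log N)$ and

$$\Xi=\tilde\Delta^2(\tilde\Delta^2+\xi^2I)^{-1}.$$

A scalar estimate gives $\|(I-\Xi)(\tilde L-I)\|=O(\xi)$. Also, $E$ is within $\tilde O(D^{-26})$ of $(\tilde L-I)F$. So $\|E-\Xi E\|_F=O(1/(D\log N))$.

Moreover $\|\Xi\|_F=\tilde O(D^3)$. Indeed, by Weyl's inequality, an eigenvalue of $\tilde\Delta$ of modulus at least $D^{-45}$ is at most twice the matching eigenvalue of $\Delta$ in modulus. These eigenvalues contribute $O(\|\Delta\|_F/\xi)$. The others contribute at most $D^{-45}\|\tilde\Delta\|_F/\xi^2\le1$.

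We conclude that, up to an error $O(1/(D\log N))$, the vector $\mathcal N(h)$ is the mean over Gaussian $z$ of

$$-\Delta^*\big((\tilde L\tilde\Delta z)(\tilde\Delta z)^T+(\tilde LF_1z)(\tilde LF_2z)^T\big)+2F^*\big((\Xi z)(E^Tz)^T\big).\tag{28}$$

The first four vectors in (28) have norm $\tilde O(D^{19})$. The last two have norms $\tilde O(D^3)$ and $\tilde O(D)$.

*(c) Computing these vectors.* Put $s=N/D^{86}$. To multiply an implicit vector of norm at most $\nu$ by $\tilde\Delta$ or $F_1^T$, first replace it by a sample of size $s$. By (23), the error is $\tilde O(\nu D^{-63})$ for $\tilde\Delta$, and $\tilde O(\nu D^{-46})$ for $F_1^T$.

We apply $\tilde L$ by Richardson iteration, with $\tilde O(D^2)$ products. The iterates have norm $\tilde O(D^{19})$, and errors are amplified by $O(D)$. So the result has error $\tilde O(D^{-43})$.

We compute $\Xi z$ in the same way, with $\tilde O(D^6)$ products. Now the vectors multiplied have norm $\tilde O(D^{24})$, and errors are amplified by $\tilde O(D^5)$. Finally, $E^Tz=-F_1^T\tilde L\tilde\Delta z$ needs one more product.

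Thus all six vectors are obtained, in implicit form, with error $\tilde O(D^{-25})$. This changes (28) by $\tilde O(D^{-6})$.

*(d) Averaging.* The mean of $q$ independent vectors of norm $\tilde O(\nu)$ deviates from its expectation by $\tilde O(\nu/\sqrt q)$. Our norm bounds hold only with high probability, but the second moments are polynomial, so truncation has a negligible effect.

Average the $F^*$ term of (28) over $\tilde O(D^{10})$ choices of $z$. This gives accuracy $1/(D\log N)$. We keep these terms unevaluated. Since (20) is a convex combination, the form (26) is preserved.

Average the $\Delta^*$ terms over $\tilde O(D^{78})$ choices of $z$. Replace each $\Delta^*(vw^T)$ by $\Delta^*(\tilde v\tilde w^T)$, using independent samples of size $s$. The result is unbiased and implicit, and we add it to $h_0$. To bound its norm, let $\nu=\tilde O(D^{19})$ and $T=\sum_j\Delta(e_j)^2$, whose trace is $O(N)$. By (23),

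$$|\tilde v|=\tilde O(\nu D^{43}),\qquad|T^{1/2}\tilde v|=\tilde O(\nu D^{78}).$$

The map $x\mapsto\Delta^*(ax^T)$ has norm $O(|a|)$ and $\sigma=|T^{1/2}a|$. Use (23) with $a=w$, and then with $a=\tilde v$. It gives $|\Delta^*(\tilde v\tilde w^T)|=\tilde O(\nu^2)=\tilde O(D^{38})$. So this average also has accuracy $1/(D\log N)$.

*Cost.* One step takes $\tilde O(D^{16})$ samples of size $N/D^{22}$, two of size $N/D^6$, and $\tilde O(D^{80})$ of size $N/D^{86}$. It therefore costs $\tilde O(N^2/D^6)$, and all steps together cost $\tilde O(N^2)$. At the end of the round, a constant number of block products evaluates all terms of (26), and hence all recorded points, exactly. These products, and those made in advance, have width at most $\sqrt N$. ■

### 6.3 The Main Result

**Theorem 16** *Let the $A_i$ be linearly independent and given in the form (3). Let $(X_0,y^0,S_0)$ be strictly feasible, and let $0<\epsilon<1$. In the arithmetic model of Section 1, using the multiplication bounds (7), the method returns a feasible solution of (1) and (2) with $X\bullet S\le\epsilon\,X_0\bullet S_0$. The expected number of operations is*

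$$O\big(N^{2.499}\log(2\kappa/\epsilon)\big).$$

**Proof:** Abandon a stage if a factorization fails, or if it exceeds the bounds of Lemmas 8, 13 and 15. At its end, test $S(\hat y)\succ0$ and the Newton decrement directly, in $O(\mathrm{MM}(N))$ operations. Repeat the stage if it was abandoned or a test fails. An attempt succeeds with high probability, and Section 4 uses only the tested properties. So the output is always correct.

A stage has $\tilde O(\sqrt\Phi/\ell)$ rounds of level $i$, where $\ell=2^i\sqrt D$. By Theorem 7 and Lemmas 4, 13 and 15, the expected cost is $\tilde O(\log(2\kappa/\epsilon))$ times

$$\sqrt{N/\Phi}\;\mathrm{MM}(N)+\sqrt N\max_{\sqrt D\le\ell\le\sqrt\Phi}\frac{\mathrm{MM}(\ell\Phi)+\mathrm{MM}(\ell^2D^4N/\Phi)}\ell.$$

We compute the exponents, leaving out $\zeta$. The first term has exponent $\frac52-\frac1{120}$. For the other two, $\omega(k)$ is convex on $[\frac12,1]$, so it suffices to examine the end points.

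For $\mathrm{MM}(\ell\Phi)$, the end $\ell=\sqrt D$ gives

$$\frac12+\omega\Big(\frac{311}{600}\Big)-\frac1{600}=\frac52+\frac{121}{186600}-\frac1{600}<2.498982.$$

The end $\ell=\sqrt\Phi$ gives less than $2.35$.

For $\mathrm{MM}(\ell^2D^4N/\Phi)$, the argument is $\sqrt N$ at $\ell=\sqrt D$, and it is $N$ at $\ell=\sqrt\Phi/D^2$. Both values give $\frac52-\frac1{600}$. Beyond the second value the term decreases.

After adding $\zeta=10^{-5}$, every exponent is still strictly below $2.499$. This absorbs the logarithms. ■

**Corollary 17** *Let $C\ne0$ be symmetric of order $n$, and consider the Max-Cut relaxation*

$$\min\{C\bullet X:\ X_{ii}=1\ (i=1,\dots,n),\ X\succeq0\}.$$

*In the same model, for $0<\epsilon<1$, feasible primal and dual solutions with gap at most $\epsilon\|C\|_F$ can be found in an expected $O(n^{2.499}\log(2/\epsilon))$ operations.*

**Proof:** Take $N=n$, $X_0=I$ and $S_0=C+2\|C\|_FI$. Then $\kappa\le3n^2$ and $t_0\le3n\|C\|_F$. Apply Theorem 16 with accuracy $\epsilon/(3n)$. The strict inequality at the end of its proof absorbs the additional factor $\log n$. ■
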